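\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kk}{\Bbbk}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Singular subspaces under finite perturbations]{The condition of singular subspaces\\ under finite perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The condition number of Sun and Vannieuwenhoven describes how a singular subspace responds to infinitesimal perturbations in the Frobenius norm. We treat finite perturbations in the same norm, for every real or complex matrix and every selection of its singular values that does not split a multiple one. Selected and unselected values may interlace arbitrarily. For each radius below the distance to ill-posedness, we find the exact worst-case error in the chordal, Grassmann, and Procrustes distances, and a perturbation that attains it. Over perturbations of all sizes, we show that the supremum of the chordal error divided by the norm of the perturbation is exactly the inverse distance to ill-posedness.
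\end{abstract}

\maketitle

\section{Introduction}

Let $A=U\Sigma V^H\in\kk^{m\times n}$, with $\kk=\RR$ or $\CC$, be a full singular value decomposition (SVD). We list the singular values as $\sigma_1\ge\cdots\ge\sigma_m\ge0$, appending zeros if $m>n$. A set of indices $J\subset\{1,\ldots,m\}$ selects the span $\mathrm{U}_J$ of the corresponding columns of $U$. If no selected singular value equals an unselected one, then $\mathrm{U}_J$ depends only on $A$ and is called a \emph{left singular subspace}. Right singular subspaces are obtained by passing to $A^H$, so they need no separate treatment.

How far can $\mathrm{U}_J$ move when $A$ is replaced by a matrix $A'$ with $\|A-A'\|_F\le\epsilon$? In the limit $\epsilon\to0$, the answer is given by Rice's condition number \cite{Rice1966}. It was computed by Sun \cite{Sun1996}. Vannieuwenhoven \cite[Theorem 1]{V2022} derived it for both fields and for all selections, including those that contain the cokernel. The result is that the worst-case error is $\kappa\epsilon+o(\epsilon)$, where
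\begin{equation}\label{eq_kappa}
\kappa=\max_{i\in J,\; j\notin J}\frac{\sqrt{\sigma_i^2+\sigma_j^2}}{|\sigma_i^2-\sigma_j^2|}.
\end{equation}
The remainder is not quantified, so this gives no bound at any fixed $\epsilon>0$.

Bounds for finite perturbations go back to Davis and Kahan \cite{DK1970} for Hermitian matrices and to Wedin \cite{Wedin1972} for the SVD. Estimates that separate the left from the right subspace were given by Dopico and Moro \cite{DM2002}, Cai and Zhang \cite{CZ2018}, and Lyu and Wang \cite{LW2020}. Yu, Wang, and Samworth \cite{YWS2015} proved a bound for consecutive indices that holds for perturbations of every size and uses only the gaps of $A$. These estimates do not in general give the worst case at a prescribed matrix and radius.

The closest exact result that we know of is due to Li, Lai, and Cui \cite{LLC2020}. For the \emph{dominant} subspace of a real matrix, $J=\{1,\ldots,k\}$, they maximized the \emph{largest} principal angle over a Frobenius ball. They showed that an optimal perturbation acts only on the singular vectors of $\sigma_k$ and $\sigma_{k+1}$, and they identified the radius $(\sigma_k-\sigma_{k+1})/\sqrt2$ beyond which a right angle is possible. The extremal $2\times2$ problem that appears below is therefore theirs.

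This paper treats finite perturbations in the full generality of \cite[Theorem 1]{V2022}. The selection $J$ is arbitrary, so a singular vector can be pulled towards larger and smaller singular values at once, and a perturbation can be spread over many gaps. Let $\delta$ be the Frobenius distance from $A$ to the matrices for which $\mathrm{U}_J$ is not well defined. We prove three results.
\begin{enumerate}
\item[(i)] For every $\epsilon<\delta$, the worst-case chordal, Grassmann, and Procrustes errors have a closed form (Theorem~\ref{thm_main}). Its slope at $\epsilon=0$ is \eqref{eq_kappa}.
\item[(ii)] For perturbations of every size, the principal angles $\bth$ satisfy $\frac12\|\sin2\bth\|\le\kappa\|A-A'\|_F$, with no remainder (Theorem~\ref{thm_double}).
\item[(iii)] For perturbations of every size, $\|\sin\bth\|\le\|A-A'\|_F/\delta$ (Theorem~\ref{thm_global}).
\end{enumerate}
The constants in (ii) and (iii) are optimal for every $A$ and $J$. For $\epsilon\ge\delta$, we bound the worst-case chordal error but do not determine it in general.

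\subsection*{Notation}
The columns of $U$ and $V$ are $\vect{u}_i$ and $\vect{v}_i$, and $P$ is the orthogonal projector onto $\mathrm{U}_J$. Primes denote the same objects for a full SVD $A'=U'\Sigma'V'^H$ with decreasingly ordered singular values. For $n<i\le m$ we put $\vect{v}_i=\vect{v}_i'=0$. The Euclidean, Frobenius, and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_2$. The imaginary unit is $\imath$. Functions of a vector of angles are applied entrywise.

\section{Statement of the results}\label{sec_results}

Fix a selection $J$ of cardinality $k$ with $0<k<m$; for $k=0$ or $m$ the subspace is constant. The well-posed inputs form the open set
\[
\mathcal{U}_J=\{A\in\kk^{m\times n}\mid \sigma_i\ne\sigma_j\text{ for all } i\in J,\ j\notin J\}.
\]
On this set, $P$ is a spectral projector of $AA^H$ and depends continuously on $A$. Throughout, we assume that $A\in\mathcal{U}_J$.

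Let $\bth=(\theta_1,\ldots,\theta_k)\in[0,\pi/2]^k$ be the principal angles between $\mathrm{U}_J$ and $\mathrm{U}_J'$. As in \cite{V2022}, we use the chordal, Grassmann, and Procrustes distances
\[
d^c=\|\sin\bth\|,\qquad d^G=\|\bth\|,\qquad d^P=\|2\sin(\bth/2)\|.
\]

Call $b\in\{1,\ldots,m-1\}$ a \emph{cut} if exactly one of $b$ and $b+1$ belongs to $J$, and let $C$ be the set of cuts. A matrix lies in $\mathcal{U}_J$ precisely when $\sigma_b>\sigma_{b+1}$ at every cut. In particular, every cut satisfies $b\le n$. The cut $b=n$ can occur only if $m>n$. It is special because $\sigma_{n+1}=0$ cannot be changed by a perturbation. For $b\in C$, define
\[
g_b=\sigma_b-\sigma_{b+1},\qquad
\delta_b=\begin{cases} g_b/\sqrt2&\text{if } b<n,\\ \sigma_n&\text{if } b=n,\end{cases}
\]
and let $\gamma=\min_{b\in C}g_b$ and $\delta=\min_{b\in C}\delta_b$. Note that $\gamma/\sqrt2\le\delta\le\gamma$. The following standard observation identifies $\delta$.

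\begin{lemma}[Distance to ill-posedness]\label{lem_dist}
The Frobenius distance from $A$ to $\kk^{m\times n}\setminus\mathcal{U}_J$ equals $\delta$.
\end{lemma}

For $0\le\epsilon<\delta$ and $b\in C$, define the angle
\begin{equation}\label{eq_angle}
\vartheta_b(\epsilon)=
\begin{cases}
\dfrac12\arccos\sqrt{\Bigl(1-\dfrac{2\epsilon^2}{(\sigma_b-\sigma_{b+1})^2}\Bigr)\Bigl(1-\dfrac{2\epsilon^2}{(\sigma_b+\sigma_{b+1})^2}\Bigr)}&\text{if } b<n,\\[10pt]
\arcsin(\epsilon/\sigma_n)&\text{if } b=n.
\end{cases}
\end{equation}
The main result covers every closed ball around $A$ that is contained in $\mathcal{U}_J$.

\begin{theorem}[Exact worst-case error]\label{thm_main}
Let $\kk=\RR$ or $\CC$, let $A\in\mathcal{U}_J$, and let $0\le\epsilon<\delta$. Put $\vartheta(\epsilon)=\max_{b\in C}\vartheta_b(\epsilon)$. Then
\[
\max_{\substack{A'\in\kk^{m\times n},\\ \|A-A'\|_F\le\epsilon}} d^\star(\mathrm{U}_J,\mathrm{U}_J')=
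\begin{cases}
\sin\vartheta(\epsilon)&\text{if }\star=c,\\
\vartheta(\epsilon)&\text{if }\star=G,\\
2\sin(\vartheta(\epsilon)/2)&\text{if }\star=P.
\end{cases}
\]
The maximum of the largest principal angle over the same ball is $\vartheta(\epsilon)$.
\end{theorem}

We note two consequences. The first recovers \cite[Theorem 1]{V2022} and describes its remainder. The first-order estimate never exceeds the true worst case, and the difference has no quadratic term.

\begin{corollary}[The first-order estimate]\label{cor_first}
For $0\le\epsilon<\delta$,
\[
\kappa\epsilon\le\sin\vartheta(\epsilon)\le\frac{\epsilon}{\gamma}\le\sqrt2\,\kappa\epsilon.
\]
As $\epsilon\to0$, each maximum in Theorem~\ref{thm_main} equals $\kappa\epsilon+O(\epsilon^3)$.
\end{corollary}

The second holds because \eqref{eq_angle} does not involve the field.

\begin{corollary}[Real and complex perturbations]
If $A\in\mathcal{U}_J$ is real and $\epsilon<\delta$, then the worst-case errors over real and over complex perturbations of norm at most $\epsilon$ coincide.
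\end{corollary}

The next two theorems place no restriction on the size of the perturbation. For $x,y\ge0$ and $0\le t\le1$, let
\begin{equation}\label{eq_f}
f(x,y;t)=\frac{x+y}{2}-\sqrt{xy+(x-y)^2\bigl(t-\tfrac12\bigr)^2},
\qquad
F(t)=\min_{b\in C}f(\sigma_b^2,\sigma_{b+1}^2;t).
\end{equation}

\begin{theorem}[Double-angle bound]\label{thm_double}
Let $A\in\mathcal{U}_J$. For every $A'\in\kk^{m\times n}$ and every full SVD of $A'$,
\begin{equation}\label{eq_double}
\frac{\|\sin2\bth\|^2}{4\kappa^2}\le\sum_{l=1}^kF(\sin^2\theta_l)\le\|A-A'\|_F^2.
\end{equation}
\end{theorem}

The inequality between the outer terms is a one-sided counterpart of the $\sin2\theta$ theorem of \cite{DK1970}. Its constant is the condition number itself. Small perturbations show, by Corollary~\ref{cor_first}, that it cannot be lowered at any $A$.

Double angles do not distinguish $\theta$ from $\pi/2-\theta$. The following result controls the chordal distance itself.

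\begin{theorem}[Global condition number]\label{thm_global}
For every $A\in\mathcal{U}_J$,
\[
\sup_{A'\in\mathcal{U}_J\setminus\{A\}}\frac{d^c(\mathrm{U}_J,\mathrm{U}_J')}{\|A-A'\|_F}=\frac1\delta.
\]
The bound $d^c\le\|A-A'\|_F/\delta$ also holds for $A'\notin\mathcal{U}_J$, with any full SVD of $A'$. For every $\epsilon>\delta$, there is an $A'\in\mathcal{U}_J$ with $\|A-A'\|_F\le\epsilon$ for which one principal angle is $\pi/2$.
\end{theorem}

\begin{remark}
Condition numbers are often comparable to the inverse distance to ill-posedness \cite{Demmel1987}. Here $\kappa$ can be smaller than $1/\delta$, and equality is restored by taking the supremum over all perturbations. For dominant eigenspaces of symmetric matrices, the analogous bound with constant $\sqrt2/\gamma$ follows from the curvature lemma of Vu and Lei \cite{VL2013}. For singular subspaces and consecutive indices, the Frobenius-norm bound in \cite{YWS2015} has the constant
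\[
\frac{2(2\sigma_1+\|A-A'\|_2)}{\min_{b\in C}(\sigma_b^2-\sigma_{b+1}^2)}\ge\frac2\gamma.
\]
Theorem~\ref{thm_global} lowers it by a factor of at least $\sqrt2$ and removes the factor involving $\sigma_1$.
\end{remark}

Finally, the maxima in Theorem~\ref{thm_main} are attained by an explicit perturbation of rank at most two. Write $R_\theta=\left[\begin{smallmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{smallmatrix}\right]$.

\begin{proposition}[Worst perturbation]\label{prop_worst}
Let $0<\epsilon<\delta$, $b\in C$, and $\theta=\vartheta_b(\epsilon)$. If $b<n$, put $s=\sigma_b+\sigma_{b+1}$, $g=g_b$, and
\[
\alpha=\tfrac12\arg(s^2+g^2e^{4\imath\theta}),\qquad\beta=2\theta-\alpha,\qquad\sigma_\pm=\tfrac12(s\cos\alpha\pm g\cos\beta).
\]
Let $A'$ be obtained from $U\Sigma V^H$ by replacing the block $\diag(\sigma_b,\sigma_{b+1})$ of $\Sigma$ by
\[
R_\theta\,\diag(\sigma_+,\sigma_-)\,R_{\theta-\alpha}^T.
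\]
If $b=n$, replace instead the term $\sigma_n\vect{u}_n\vect{v}_n^H$ of $A$ by
\[
\sigma_n\cos\theta\,(\cos\theta\,\vect{u}_n+\sin\theta\,\vect{u}_{n+1})\vect{v}_n^H.
\]
In both cases $\|A-A'\|_F=\epsilon$, and $\mathrm{U}_J$ and $\mathrm{U}_J'$ have exactly one nonzero principal angle, equal to $\theta$.
\end{proposition}

\section{Illustration in an example}

Take $A=\diag(1.8,\,1,\,0)\in\RR^{3\times3}$ and $J=\{2\}$, so that we follow the middle left singular vector. There are two cuts, with $\delta_1=0.8/\sqrt2\approx0.566$ and $\delta_2=1/\sqrt2$. The pairs $(\sigma_1,\sigma_2)$ and $(\sigma_2,\sigma_3)$ contribute approximately $0.919$ and exactly $1$ to \eqref{eq_kappa}. Hence $\kappa=1$ is determined by the second cut, while $\delta$ is determined by the first. Formula \eqref{eq_angle} gives the following values, rounded to three decimals.
\[
\begin{array}{c|cccc}
\epsilon&0.20&0.40&0.50&0.55\\ \hline
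\sin\vartheta_1(\epsilon)&0.186&0.392&0.523&0.623\\
\sin\vartheta_2(\epsilon)&0.200&0.400&0.500&0.550
\end{array}
\]
The worst-case chordal error is the larger entry in each column. Up to $\epsilon\approx0.440$, a worst perturbation turns $\vect{u}_2$ towards $\vect{u}_3$, and the first-order estimate $\kappa\epsilon$ is exact. Beyond that radius it turns $\vect{u}_2$ towards $\vect{u}_1$. The worst finite perturbation can therefore involve other singular vectors than the worst infinitesimal one. Theorem~\ref{thm_main} shows that combining the two rotations gains nothing, even at the radius where they tie.

As $\epsilon$ increases to $\delta$, the worst angle tends to $\pi/4$. For every $\epsilon>\delta$ it is $\pi/2$, as the matrices $\diag(1.4-\zeta,\,1.4+\zeta,\,0)$ with small $\zeta>0$ show. For these matrices, the ratio of the chordal error to the norm of the perturbation tends to $1/\delta\approx1.768$ as $\zeta\to0$. By Theorem~\ref{thm_global}, no perturbation has a larger ratio.

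\section{Proof of Lemma~\ref{lem_dist} and an auxiliary lemma}

\begin{proof}[Proof of Lemma~\ref{lem_dist}]
Mirsky's inequality \cite{Mirsky1960} states that $\sum_i(\sigma_i-\sigma_i')^2\le\|A-A'\|_F^2$. If $A'\notin\mathcal{U}_J$, then $\sigma_b'=\sigma_{b+1}'$ at some cut $b$. For $b<n$, the terms $i=b,b+1$ sum to at least $g_b^2/2$. For $b=n$, we have $\sigma_n'=0$, and the term $i=n$ is $\sigma_n^2$. Thus $\|A-A'\|_F\ge\delta$. Conversely, a matrix outside $\mathcal{U}_J$ at distance $\delta_b$ is obtained by replacing $\sigma_b$ and $\sigma_{b+1}$ by their mean if $b<n$, and $\sigma_n$ by zero if $b=n$.
\end{proof}

We also need some elementary properties of the functions in \eqref{eq_f}.

\begin{lemma}\label{lem_f}
The function $f$ is continuous, nonnegative, and symmetric in $x$ and $y$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] As a function of $t$, it is concave, invariant under $t\mapsto1-t$, zero at $t=0$, and equal to $\frac12(\sqrt x-\sqrt y)^2$ at $t=\frac12$. If $x\ne y$, it is strictly increasing on $[0,\frac12]$.
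\item[(b)] $f\cdot(x+y-f)=(x-y)^2\,t(1-t)$.
\item[(c)] For fixed $x$ and $t$, it is nonincreasing in $y$ on $[0,x]$ and nondecreasing on $[x,\infty)$.
\item[(d)] If $b\in C$ and $0\le\epsilon<\min\{\delta,g_b/\sqrt2\}$, then $\vartheta_b(\epsilon)<\pi/4$ and
\[
f(\sigma_b^2,\sigma_{b+1}^2;\sin^2\vartheta_b(\epsilon))=\epsilon^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=t-\frac12$. Nonnegativity follows from $w^2\le\frac14$. The square root in \eqref{eq_f} is the Euclidean norm of an affine function of $t$, which gives concavity. The rest of (a) and (b) follows by substitution.

For $x,y>0$, differentiation gives
\[
\frac{\partial^2f}{\partial y^2}=\frac{x^2(1-4w^2)}{4\,(xy+(x-y)^2w^2)^{3/2}}\ge0.
\]
So $f$ is a nonnegative convex function of $y$ that vanishes at $y=x$. This proves (c), with the boundary cases following by continuity.

For (d), let $\theta\in[0,\pi/4]$. Since $\sin^2\theta-\frac12=-\frac12\cos2\theta$ and $2\epsilon^2<\sigma_b^2+\sigma_{b+1}^2$, the equation $f(\sigma_b^2,\sigma_{b+1}^2;\sin^2\theta)=\epsilon^2$ is equivalent to
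\begin{align*}
(\sigma_b^2-\sigma_{b+1}^2)^2\cos^22\theta
&=(\sigma_b^2+\sigma_{b+1}^2-2\epsilon^2)^2-4\sigma_b^2\sigma_{b+1}^2\\
&=\bigl((\sigma_b-\sigma_{b+1})^2-2\epsilon^2\bigr)\bigl((\sigma_b+\sigma_{b+1})^2-2\epsilon^2\bigr).
\end{align*}
The right-hand side is positive, and the solution is the first line of \eqref{eq_angle}. When $\sigma_{b+1}=0$, the equation reduces to $\sin\theta=\epsilon/\sigma_b$, which gives the second line.
\end{proof}

If $i<j$ and exactly one of them is in $J$, then there is a cut $b$ with $i\le b<j$. Applying (c) twice therefore yields
\begin{equation}\label{eq_Fall}
F(t)=\min_{i\in J,\;j\notin J}f(\sigma_i^2,\sigma_j^2;t).
\end{equation}
By (a), $F$ is concave, $F(t)=F(1-t)$, $F(0)=0$, and $F(\frac12)=\gamma^2/2$. In particular, $F$ is subadditive: $F(\sum_lt_l)\le\sum_lF(t_l)$ if $t_l\ge0$ and $\sum_lt_l\le1$.

\section{Proof of Theorem~\ref{thm_double}}

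The proof has four steps:
\begin{enumerate}
\item the squared norm of the perturbation is bounded below by a sum of residuals, one for each left singular vector of $A'$;
\item an extremal problem for probability vectors is solved by showing that two support points suffice;
\item its solution is used to bound each residual; and
\item concavity converts these bounds into one for the principal angles.
\end{enumerate}
Interlacing is dealt with in the second step.

\subsection{From subspaces to vectors}
For $\vect{u}\in\kk^m$ and $\vect{v}\in\kk^n$, define the residual
\[
\eta(\vect{u},\vect{v})=\|A^H\vect{u}\|^2+\|A\vect{v}\|^2-2|\vect{u}^HA\vect{v}|^2.
\]
Since $A'=\sum_{i=1}^m\sigma_i'\vect{u}_i'\vect{v}_i'^H$, completing squares gives
\[
\|A-A'\|_F^2=\|A\|_F^2+\sum_{i=1}^m\bigl(\sigma_i'^2-2\sigma_i'\operatorname{Re}\vect{u}_i'^HA\vect{v}_i'\bigr)\ge\|A\|_F^2-\sum_{i=1}^m|\vect{u}_i'^HA\vect{v}_i'|^2.
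\]
We also have $\sum_{i=1}^m\|A^H\vect{u}_i'\|^2=\|A\|_F^2$ and $\sum_{i=1}^m\|A\vect{v}_i'\|^2\le\|A\|_F^2$. Hence
\begin{equation}\label{eq_split}
2\|A-A'\|_F^2\ge\sum_{i=1}^m\eta(\vect{u}_i',\vect{v}_i').
\end{equation}

\subsection{An extremal problem for probability vectors}
Let $\lambda_1,\ldots,\lambda_m$ be distinct positive numbers. For a probability vector $\vect{p}\in\RR^m$, let $\mu=\mu(\vect{p})>0$ be the solution of
\begin{equation}\label{eq_secular}
\sum_j\frac{p_j\lambda_j}{\lambda_j+\mu}=\frac12,
\qquad\text{or equivalently}\qquad
\sum_j\frac{p_j}{\lambda_j+\mu}=\frac1{2\mu}.
\end{equation}
The first sum has a negative derivative in $\mu$ and decreases from $1$ to $0$. So $\mu(\vect{p})$ exists, is unique, and is continuous in $\vect{p}$. Put
\[
h(\vect{p})=\sum_jp_j\lambda_j-\mu(\vect{p}).
\]

\begin{lemma}\label{lem_moment}
If $\sum_{j\in J}p_j=t\in(0,1)$, then $h(\vect{p})\ge\min_{i\in J,\,j\notin J}f(\lambda_i,\lambda_j;t)$.
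\end{lemma}

\begin{proof}
The probability vectors with mass $t$ on $J$ form a compact set. It suffices to consider a minimizer $\vect{p}$ of $h$ on this set, and we choose one with the fewest nonzero entries. Its support meets both $J$ and the complement of $J$.

\emph{Two support points.} Suppose that $x$ has mass $t$ and $y$ has mass $1-t$, and let $w=t-\frac12$. Then \eqref{eq_secular} reads $\mu^2-2w(x-y)\mu-xy=0$, so
\[
\mu=w(x-y)+\sqrt{xy+w^2(x-y)^2}.
\]
The mean is $\frac12(x+y)+w(x-y)$. Hence $h=f(x,y;t)$. This computation is valid for any positive $x$ and $y$.

\emph{At least four support points.} There is a nonzero $\vect{d}\in\RR^m$, supported within the support of $\vect{p}$, that solves the three equations
\[
\sum_{j\in J}d_j=0,\qquad\sum_{j\notin J}d_j=0,\qquad\sum_j\frac{d_j}{\lambda_j+\mu(\vect{p})}=0.
\]
The nonnegative vectors on the line $\vect{p}+\RR\vect{d}$ form a bounded segment with $\vect{p}$ in its interior. On this segment $\mu$ is constant, so $h$ is affine. As $h$ has an interior minimum, it is constant. An endpoint is then a minimizer with smaller support, a contradiction.

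\emph{Three support points.} Either $J$ or its complement contains a single support point. Call its value $\lambda_0$ and its mass $q\in\{t,1-t\}$. Let the other two values be $\lambda_-<\lambda_+$, with masses $p_-$ and $p_+$.

Suppose first that $\lambda_-$ and $\lambda_+$ lie on the same side of $\lambda_0$. With $\mu=\mu(\vect{p})$, define $\lambda_*\in(\lambda_-,\lambda_+)$ by
\[
\frac{1-q}{\lambda_*+\mu}=\frac{p_-}{\lambda_-+\mu}+\frac{p_+}{\lambda_++\mu}.
\]
Merging both masses at $\lambda_*$ preserves \eqref{eq_secular}. It does not increase the mean, because a weighted harmonic mean is at most the corresponding arithmetic mean. The two-point computation gives $h(\vect{p})\ge f(\lambda_0,\lambda_*;t)$. By Lemma~\ref{lem_f}(c), this bound remains true when $\lambda_*$ is replaced by whichever of $\lambda_\pm$ is nearer to $\lambda_0$. The claim follows in this case.

Suppose finally that $\lambda_-<\lambda_0<\lambda_+$. We vary $p_+$ and $p_-$ while keeping their sum $1-q$ fixed. Put $a_j=\lambda_j+\mu$ for $j\in\{-,0,+\}$. For $j=\pm$ we have $a_j=a_++a_--a_+a_-/a_j$, so \eqref{eq_secular} implies
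\[
p_-a_-+p_+a_+=(1-q)(a_++a_-)-a_+a_-\Bigl(\frac1{2\mu}-\frac q{a_0}\Bigr).
\]
Substituting this into $h=qa_0+p_-a_-+p_+a_+-2\mu$ gives
\begin{align*}
h&=a_++a_--2\mu-\frac{a_+a_-}{2\mu}+q\,\frac{(a_0-a_+)(a_0-a_-)}{a_0}\\
&=\frac{\lambda_++\lambda_-}{2}-\frac\mu2-\frac{\lambda_+\lambda_-}{2\mu}-q\,\frac{(\lambda_+-\lambda_0)(\lambda_0-\lambda_-)}{\lambda_0+\mu}.
\end{align*}
This is a strictly concave function of $\mu>0$. Moving mass from $\lambda_-$ to $\lambda_+$ strictly increases the first sum in \eqref{eq_secular}, so $\mu$ is a continuous, strictly increasing function of $p_+\in(0,1-q)$. Its range is an open interval, on which a strictly concave function has no minimum. Hence this case does not occur.
\end{proof}

\subsection{Bounding one residual}

\begin{lemma}\label{lem_vector}
If $\|\vect{u}\|=1$ and $\|\vect{v}\|\le1$, then $\eta(\vect{u},\vect{v})\ge F(\|P\vect{u}\|^2)$.
\end{lemma}

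\begin{proof}
For $j\le m$, let $\lambda_j=\sigma_j^2$, $p_j=|\vect{u}_j^H\vect{u}|^2$, and $y_j=|\vect{v}_j^H\vect{v}|$. Then $\vect{p}$ is a probability vector, $\sum_jy_j^2\le1$, and $t:=\sum_{j\in J}p_j=\|P\vect{u}\|^2$. By the triangle inequality,
\[
\eta(\vect{u},\vect{v})\ge\sum_j\lambda_jp_j+\sum_j\lambda_jy_j^2-2\Bigl(\sum_j\sqrt{\lambda_jp_j}\,y_j\Bigr)^2.
\]
In view of \eqref{eq_Fall}, it suffices to show that the right-hand side is at least $\min_{i\in J,\,j\notin J}f(\lambda_i,\lambda_j;t)$ for all $\lambda_j\ge0$. Both expressions are continuous in the $\lambda_j$ and in $\vect{p}$. We may therefore assume that the $\lambda_j$ are positive and distinct and that $0<t<1$. With $\mu=\mu(\vect{p})$, the Cauchy--Schwarz inequality and \eqref{eq_secular} give
\[
2\Bigl(\sum_j\sqrt{\lambda_jp_j}\,y_j\Bigr)^2\le2\Bigl(\sum_j\frac{p_j\lambda_j}{\lambda_j+\mu}\Bigr)\Bigl(\sum_j(\lambda_j+\mu)y_j^2\Bigr)\le\sum_j\lambda_jy_j^2+\mu.
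\]
The expression to be bounded is thus at least $h(\vect{p})$, and Lemma~\ref{lem_moment} applies.
\end{proof}

\subsection{Returning to the principal angles}
Let $W$ and $W_\perp$ consist of the columns $\vect{u}_i'$ with $i\in J$ and $i\notin J$, respectively. The eigenvalues of $M_1=W^H(I-P)W$ are $\sin^2\theta_1,\ldots,\sin^2\theta_k$. The matrix $M_2=W_\perp^HPW_\perp$ has the same nonzero eigenvalues as $P(I-P')P$, and these are the nonzero numbers $\sin^2\theta_l$ as well.

The diagonal of a Hermitian matrix is the image of its vector of eigenvalues under a doubly stochastic matrix. Since $F$ is concave and $F(0)=0$, Jensen's inequality applied to $M_1$ and $M_2$ yields
\[
\sum_{i\in J}F(1-\|P\vect{u}_i'\|^2)\ge\sum_{l}F(\sin^2\theta_l),
\qquad
\sum_{i\notin J}F(\|P\vect{u}_i'\|^2)\ge\sum_{l}F(\sin^2\theta_l).
\]
Add these inequalities and use $F(1-t)=F(t)$. Together with Lemma~\ref{lem_vector} and \eqref{eq_split}, this proves the second inequality in \eqref{eq_double}.

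By Lemma~\ref{lem_f}(b), $f(x,y;t)\ge t(1-t)(x-y)^2/(x+y)$ whenever $x\ne y$. Hence $F(t)\ge t(1-t)/\kappa^2$. Taking $t=\sin^2\theta_l$ and summing proves the first inequality. \qed

\section{Proof of Theorem~\ref{thm_global}}\label{sec_global}

We extract from $A$ and $A'$ one layer for each cut and bound the layers separately. Throughout this section, $A'$ and its full SVD are arbitrary.

\subsection{Splitting the error over the cuts}
For $b\in C$, let $t_b$ be the squared chordal distance between $\mathrm{U}_{\{1,\ldots,b\}}$ and $\mathrm{U}'_{\{1,\ldots,b\}}$. For any index set $K$, the squared chordal distance between $\mathrm{U}_K$ and $\mathrm{U}_K'$ is half the sum of $|\vect{u}_i^H\vect{u}_j'|^2$ over the ordered pairs $(i,j)$ with exactly one entry in $K$. A pair with exactly one entry in $J$ has exactly one entry in $\{1,\ldots,b\}$ for some cut $b$. Therefore
\begin{equation}\label{eq_cuts}
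d^c(\mathrm{U}_J,\mathrm{U}_J')^2\le\sum_{b\in C}t_b.
\end{equation}

\subsection{Splitting the perturbation over the cuts}
For $x\ge0$, let $\varphi_b(x)$ be the length of $[0,x]\cap[\sigma_{b+1},\sigma_b]$. Define
\[
A_b=\sum_{i=1}^m\varphi_b(\sigma_i)\vect{u}_i\vect{v}_i^H=g_b\sum_{i=1}^b\vect{u}_i\vect{v}_i^H,
\qquad
A_b'=\sum_{i=1}^m\varphi_b(\sigma_i')\vect{u}_i'\vect{v}_i'^H,
\]
and put $\epsilon_b=\|A_b-A_b'\|_F$. The next lemma is a simultaneous form of the known Frobenius-norm Lipschitz estimate for functions of singular values \cite{ACP2016}.

\begin{lemma}\label{lem_layers}
We have $\sum_{b\in C}\epsilon_b^2\le\|A-A'\|_F^2$.
\end{lemma}

\begin{proof}
Extend $\varphi_b$ to an odd function on $\RR$. The intervals $\pm[\sigma_{b+1},\sigma_b]$ have disjoint interiors, so $\sum_b|\varphi_b(x)-\varphi_b(y)|\le|x-y|$. Consequently,
\begin{equation}\label{eq_scalar}
\sum_{b\in C}(\varphi_b(x)-\varphi_b(y))^2\le(x-y)^2\qquad\text{for all }x,y\in\RR.
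\end{equation}
Let $H=\left[\begin{smallmatrix}0&A\\A^H&0\end{smallmatrix}\right]$ and $H'$ be the Hermitian dilations of $A$ and $A'$. As $\varphi_b$ is odd, $\varphi_b(H)$ and $\varphi_b(H')$ are the dilations of $A_b$ and $A_b'$. Take orthonormal eigenbases $\vect{w}_i$ of $H$ and $\vect{w}_j'$ of $H'$, with eigenvalues $\xi_i$ and $\xi_j'$. For every real function $\varphi$,
\[
\|\varphi(H)-\varphi(H')\|_F^2=\sum_{i,j}(\varphi(\xi_i)-\varphi(\xi_j'))^2\,|\vect{w}_i^H\vect{w}_j'|^2.
\]
Apply this to each $\varphi_b$ and to the identity. Then \eqref{eq_scalar} gives $2\sum_b\epsilon_b^2\le\|H-H'\|_F^2=2\|A-A'\|_F^2$.
\end{proof}

\subsection{Bounding one layer}

\begin{lemma}\label{lem_onelayer}
For every $b\in C$, we have $\delta_b^2t_b\le\epsilon_b^2$.
\end{lemma}

\begin{proof}
Let $B=A_b/g_b$ and $z_i=\varphi_b(\sigma_i')/g_b$, so that $1\ge z_1\ge\cdots\ge z_m\ge0$. Put
\[
p_i=\|B^H\vect{u}_i'\|^2,\qquad q_i=\|B\vect{v}_i'\|^2,\qquad x_i=\sqrt{p_iq_i}.
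\]
Since $B=\sum_{j\le b}\vect{u}_j\vect{v}_j^H$, these numbers lie in $[0,1]$, and $|\vect{u}_i'^HB\vect{v}_i'|\le x_i$ by Cauchy--Schwarz. Furthermore,
\[
\sum_ip_i=b,\qquad\sum_iq_i\le b,\qquad t_b=\sum_{i\le b}(1-p_i)=\sum_{i>b}p_i.
\]

If $b=n$, then $\vect{u}_i'^HA_n'=0$ for $i>n$. Hence $\epsilon_n^2\ge\sum_{i>n}\|A_n^H\vect{u}_i'\|^2=\sigma_n^2t_n$, as required.

Now let $b<n$, and put $\tau=z_b\in[0,1]$. Expanding the norm gives
\[
\frac{\epsilon_b^2}{g_b^2}\ge b+\sum_i(z_i^2-2z_ix_i)\ge\sum_ic_i,
\qquad c_i:=(1-\tau)p_i+\tau q_i+z_i^2-2z_ix_i.
\]
We bound each $c_i$ using $p_i+q_i\ge2x_i$ and $\min\{p_i,q_i\}\ge x_i^2$.

For $i\le b$, we have $z_i\ge\tau$ and
\begin{align*}
c_i-\tau^2(1-p_i)&=(1-\tau)^2p_i+\tau(p_i+q_i)+z_i^2-2z_ix_i-\tau^2\\
&\ge(1-\tau)^2x_i^2+(z_i-x_i)^2-(\tau-x_i)^2\ge0.
\end{align*}
The last step holds because $z_i-x_i\ge\tau-x_i\ge0$ if $x_i\le\tau$, while $(1-\tau)x_i\ge x_i-\tau>0$ otherwise.

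For $i>b$, we have $z_i\le\tau$ and
\begin{align*}
c_i-(1-\tau)^2p_i&=\tau(1-\tau)(p_i+q_i)+\tau^2q_i+z_i^2-2z_ix_i\\
&\ge\tau^2(1-x_i)^2+(z_i-x_i)^2-(\tau-x_i)^2\ge0.
\end{align*}
Here $x_i-z_i\ge x_i-\tau\ge0$ if $x_i\ge\tau$, while $\tau(1-x_i)\ge\tau-x_i>0$ otherwise.

Summing over $i$ yields $\epsilon_b^2/g_b^2\ge(\tau^2+(1-\tau)^2)\,t_b\ge t_b/2$.
\end{proof}

\subsection{Computing the supremum}
By \eqref{eq_cuts} and Lemmas~\ref{lem_layers} and~\ref{lem_onelayer},
\[
\delta^2\,d^c(\mathrm{U}_J,\mathrm{U}_J')^2\le\sum_{b\in C}\delta_b^2t_b\le\sum_{b\in C}\epsilon_b^2\le\|A-A'\|_F^2.
\]

For sharpness, choose a cut with $\delta_b=\delta$ and let $0<\zeta<g_b/2$. If $b<n$, let $\bar\sigma=(\sigma_b+\sigma_{b+1})/2$. Form $A'$ by replacing the coefficients of $\vect{u}_b\vect{v}_b^H$ and $\vect{u}_{b+1}\vect{v}_{b+1}^H$ by $\bar\sigma-\zeta$ and $\bar\sigma+\zeta$, respectively. If $b=n$, replace $\sigma_n\vect{u}_n\vect{v}_n^H$ by $\zeta\vect{u}_{n+1}\vect{v}_n^H$.

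In both cases the gaps at all cuts remain positive, so $A'\in\mathcal{U}_J$. An ordered SVD of $A'$ has the left singular vectors of $A$, with $\vect{u}_b$ and $\vect{u}_{b+1}$ interchanged. Since $b$ is a cut, one principal angle is $\pi/2$ and $d^c=1$. Finally, $\|A-A'\|_F\to\delta$ as $\zeta\to0$. \qed

\section{Proof of Theorem~\ref{thm_main} and Corollary~\ref{cor_first}}

The case $\epsilon=0$ is trivial, so let $0<\epsilon<\delta$. Proposition~\ref{prop_worst}, which is proved independently in Section~\ref{sec_worst}, shows that the values in Theorem~\ref{thm_main} are attained. It remains to prove the upper bounds. Let $\|A-A'\|_F\le\epsilon$. We first show that
\begin{equation}\label{eq_goal}
d^c(\mathrm{U}_J,\mathrm{U}_J')\le\sin\vartheta(\epsilon).
\end{equation}

\subsection{Radii below $\gamma/\sqrt2$}\label{sec_small}
Assume $\epsilon<\gamma/\sqrt2$. By Lemma~\ref{lem_dist}, the segment $A+r(A'-A)$, $0\le r\le1$, lies in $\mathcal{U}_J$. Let $T(r)$ be the squared chordal distance between $\mathrm{U}_J$ and the selected subspace of $A+r(A'-A)$. The function $T$ is continuous, and $T(0)=0$. Whenever $T(r)\le1$, Theorem~\ref{thm_double} and the subadditivity of $F$ give
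\[
F(T(r))\le\epsilon^2<\gamma^2/2=F(\tfrac12).
\]
Thus $T$ never takes the value $\frac12$. It follows that $T(1)<\frac12$ and $F(T(1))\le\epsilon^2$. For a cut $b$ that attains the minimum defining $F(T(1))$, Lemma~\ref{lem_f}(d) yields
\[
f(\sigma_b^2,\sigma_{b+1}^2;T(1))\le\epsilon^2=f(\sigma_b^2,\sigma_{b+1}^2;\sin^2\vartheta_b(\epsilon)).
\]
Strict monotonicity on $[0,\frac12]$ implies $T(1)\le\sin^2\vartheta_b(\epsilon)$. This proves \eqref{eq_goal}.

\subsection{The remaining radii}
Assume $\gamma/\sqrt2\le\epsilon<\delta$. Every cut $b<n$ satisfies $g_b>\sqrt2\,\epsilon\ge\gamma$. Therefore $n$ is a cut and $\gamma=\sigma_n$. We use the layers from Section~\ref{sec_global}.

Let $b<n$ be a cut. The matrix $A_b$ has $b$ singular values equal to $g_b$, and the others vanish. Lemma~\ref{lem_layers} gives $\epsilon_b\le\epsilon<g_b/\sqrt2$. Hence Section~\ref{sec_small} applies to the matrices $A_b$ and $A_b'$ with the selection $\{1,\ldots,b\}$. Since $\varphi_b$ is nondecreasing, their selected subspaces are $\mathrm{U}_{\{1,\ldots,b\}}$ and $\mathrm{U}'_{\{1,\ldots,b\}}$. For the pair of singular values $(g_b,0)$, the angle \eqref{eq_angle} at radius $\epsilon_b$ has sine $\epsilon_b/g_b$. Thus
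\[
t_b\le\epsilon_b^2/g_b^2\le\epsilon_b^2/\sigma_n^2.
\]
For $b=n$, the bound $t_n\le\epsilon_n^2/\sigma_n^2$ is Lemma~\ref{lem_onelayer}. By \eqref{eq_cuts} and Lemma~\ref{lem_layers}, we conclude that $d^c\le\epsilon/\sigma_n=\sin\vartheta_n(\epsilon)$. So \eqref{eq_goal} holds for all $\epsilon<\delta$.

\subsection{The other distances}
Write $\vartheta=\vartheta(\epsilon)$. By \eqref{eq_goal}, every principal angle is at most $\vartheta$. The functions $\theta/\sin\theta$ and $2\sin(\theta/2)/\sin\theta$ are increasing on $(0,\pi/2]$. Hence
\[
d^G\le\frac{\vartheta}{\sin\vartheta}\,d^c\le\vartheta,
\qquad
d^P\le\frac{2\sin(\vartheta/2)}{\sin\vartheta}\,d^c\le2\sin(\vartheta/2).
\]
This proves Theorem~\ref{thm_main}. \qed

\subsection{Recovering the condition number}
For $b\in C$, put
\[
\kappa_b=\frac{\sqrt{\sigma_b^2+\sigma_{b+1}^2}}{\sigma_b^2-\sigma_{b+1}^2}\ge\frac1{\sqrt2\,g_b}.
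\]
By Lemma~\ref{lem_f}(b), for $x\ne y$ the derivative of $f(x,y;t)$ at $t=0$ is $(x-y)^2/(x+y)$. Dividing \eqref{eq_Fall} by $t$ and letting $t\to0$ therefore shows that $\kappa=\max_{b\in C}\kappa_b$. In particular, $1/\gamma\le\sqrt2\,\kappa$.

Let $t=\sin^2\vartheta_b(\epsilon)$. If $b=n$, then $\sqrt t=\kappa_b\epsilon=\epsilon/g_b$. If $b<n$, then $t<\frac12$ and $f(\sigma_b^2,\sigma_{b+1}^2;t)=\epsilon^2$. On $[0,\frac12]$, this concave function lies above its chord and below its tangent at zero. So $g_b^2t\le\epsilon^2\le t/\kappa_b^2$, that is, $\kappa_b\epsilon\le\sqrt t\le\epsilon/g_b$. Moreover, Lemma~\ref{lem_f}(b) reads
\[
t(1-t)=\kappa_b^2\epsilon^2\Bigl(1-\frac{\epsilon^2}{\sigma_b^2+\sigma_{b+1}^2}\Bigr),
\]
so $\sqrt t=\kappa_b\epsilon+O(\epsilon^3)$. Now take the maximum over the cuts. Since $\sin\vartheta$, $\vartheta$, and $2\sin(\vartheta/2)$ differ by $O(\vartheta^3)$, Corollary~\ref{cor_first} follows. \qed

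\section{Proof of Proposition~\ref{prop_worst}}\label{sec_worst}

If $b=n$, then the perturbation has norm $\sigma_n\sin\theta=\epsilon$. The new singular value $\sigma_n\cos\theta$ lies in $(0,\sigma_n]$, so it keeps position $n$.

Let $b<n$. Then $0<4\theta<\pi$ and $s\ge g>0$, so the argument of $s^2+g^2e^{4\imath\theta}$ lies in $(0,2\theta]$. Hence $0<\alpha\le\theta\le\beta<\pi/2$. Multiplying this complex number by $e^{-2\imath\alpha}$ and taking real and imaginary parts gives
\begin{equation}\label{eq_ab}
s^2\cos2\alpha+g^2\cos2\beta=|s^2+g^2e^{4\imath\theta}|,
\qquad
s^2\sin2\alpha=g^2\sin2\beta.
\end{equation}

We first compute the norm of the perturbation. With $D=\diag(1,-1)$, the old and new blocks are
\[
\tfrac s2I+\tfrac g2D
\qquad\text{and}\qquad
\tfrac s2\cos\alpha\,R_\alpha+\tfrac g2\cos\beta\,R_\beta D,
\]
because $DR_\phi^T=R_\phi D$ for every $\phi$. Plane rotations are orthogonal to plane reflections in the Frobenius inner product, and $\|I-\cos\phi\,R_\phi\|_F^2=2\sin^2\phi$. By \eqref{eq_ab},
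\[
\|A-A'\|_F^2=\tfrac12(s^2\sin^2\alpha+g^2\sin^2\beta)=\tfrac14\bigl(s^2+g^2-|s^2+g^2e^{4\imath\theta}|\bigr).
\]
We have $s^2+g^2=2(\sigma_b^2+\sigma_{b+1}^2)$ and
\[
|s^2+g^2e^{4\imath\theta}|^2=16\sigma_b^2\sigma_{b+1}^2+4(\sigma_b^2-\sigma_{b+1}^2)^2\cos^22\theta.
\]
Therefore $\|A-A'\|_F^2=f(\sigma_b^2,\sigma_{b+1}^2;\sin^2\theta)$, which equals $\epsilon^2$ by Lemma~\ref{lem_f}(d).

Next we check that $\sigma_+$ and $\sigma_-$ keep positions $b$ and $b+1$. Since $s\cos\alpha\ge g\cos\beta>0$, the second equation in \eqref{eq_ab} implies $s\sin\alpha\le g\sin\beta$. Thus
\[
s(1-\cos\alpha)=s\sin\alpha\tan\tfrac\alpha2\le g\sin\beta\tan\tfrac\beta2=g(1-\cos\beta),
\]
which says that $\sigma_-\ge(s-g)/2=\sigma_{b+1}$. The inequalities $\sigma_-<\sigma_+\le\sigma_b$ are immediate.

In both cases, $A'\in\mathcal{U}_J$ by Lemma~\ref{lem_dist}. An ordered SVD of $A'$ has the left singular vectors of $A$, except that $[\vect{u}_b\ \vect{u}_{b+1}]$ is replaced by $[\vect{u}_b\ \vect{u}_{b+1}]R_\theta$. Exactly one of these two columns is selected by $J$. Hence one principal angle equals $\theta$ and all others vanish. \qed

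\begin{thebibliography}{99}

\bibitem{ACP2016}
F.~Andersson, M.~Carlsson, and K.-M. Perfekt, \emph{Operator-Lipschitz estimates for the singular value functional calculus}, Proc. Amer. Math. Soc. \textbf{144} (2016), 1867--1875.

\bibitem{CZ2018}
T.~T. Cai and A.~Zhang, \emph{Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics}, Ann. Statist. \textbf{46} (2018), 60--89.

\bibitem{DK1970}
C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. \textbf{7} (1970), 1--46.

\bibitem{Demmel1987}
J.~W. Demmel, \emph{On condition numbers and the distance to the nearest ill-posed problem}, Numer. Math. \textbf{51} (1987), 251--289.

\bibitem{DM2002}
F.~M. Dopico and J.~Moro, \emph{Perturbation theory for simultaneous bases of singular subspaces}, BIT \textbf{42} (2002), 84--109.

\bibitem{LLC2020}
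F.~Li, L.~Lai, and S.~Cui, \emph{On the adversarial robustness of subspace learning}, IEEE Trans. Signal Process. \textbf{68} (2020), 1470--1483.

\bibitem{LW2020}
H.~Lyu and R.~Wang, \emph{An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications}, arXiv:2011.07669, 2020.

\bibitem{Mirsky1960}
L.~Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms}, Quart. J. Math. \textbf{11} (1960), 50--59.

\bibitem{Rice1966}
J.~R. Rice, \emph{A theory of condition}, SIAM J. Numer. Anal. \textbf{3} (1966), 287--310.

\bibitem{Sun1996}
J.-G. Sun, \emph{Perturbation analysis of singular subspaces and deflating subspaces}, Numer. Math. \textbf{73} (1996), 235--263.

\bibitem{V2022}
N.~Vannieuwenhoven, \emph{The condition number of singular subspaces, revisited}, arXiv:2208.08368, 2022.

\bibitem{VL2013}
V.~Q. Vu and J.~Lei, \emph{Minimax sparse principal subspace estimation in high dimensions}, Ann. Statist. \textbf{41} (2013), 2905--2947.

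\bibitem{Wedin1972}
P.-\AA. Wedin, \emph{Perturbation bounds in connection with singular value decomposition}, BIT \textbf{12} (1972), 99--111.

\bibitem{YWS2015}
Y.~Yu, T.~Wang, and R.~J. Samworth, \emph{A useful variant of the Davis--Kahan theorem for statisticians}, Biometrika \textbf{102} (2015), 315--323.

\end{thebibliography}

\end{document}
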